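# A Fundamental Lemma for Bilinear Systems with Order-Optimal Experiment Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven optimal control of a discrete-time bilinear system with $n$ states and $m$ inputs over a horizon $T$ rests on a rank condition on noise-free input/state data. We show that this condition can be guaranteed by the input alone. It can be met from every initial state exactly when the system is irreducible, that is, has no proper invariant affine subspace. Almost every input whose length exceeds the trivial minimum by $(m+1)(n+1)^3$ meets it for all irreducible systems and all initial states at once. The shortest input with this property has length $\Theta(mnT+mn^3)$, while the shortest deterministic online design has length $\Theta(mnT+mn^2)$. The online design can be binary, whereas binary offline inputs need length exponential in $n$. For finitely parametrized analytic systems that are accessible from every state in a fixed number of steps, we also obtain offline inputs whose length is optimal up to an additive constant independent of $T$.

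## I. Introduction

Willems' fundamental lemma separates what is asked of the plant from what is asked of the experiment. The plant must be controllable, the input must be rich, and then one recorded trajectory represents all the others. Its nonlinear versions usually lose this separation, because they require rich products of inputs and states, and the states are not ours to choose. This paper restores the separation for bilinear systems and determines the order of the experiment length that it requires.

*Literature Review.* For linear systems, persistency of excitation is sufficient [2] and necessary [3] for an input to work on every controllable plant, and online design shortens the experiment to the minimum [4]. Yuan and Cortés [1] reformulate bilinear optimal control in terms of data that is $T$-persistently exciting. To obtain such data, they propose an online procedure that starts at the origin, uses sufficiently small inputs, and assumes a controllable linear part. They give no bound on its duration. Offline designs are available for inputs that are small relative to the plant [5] and for structured classes such as Hammerstein systems [6]. Recent work on lifted bilinear models still verifies the rank condition after the experiment [7]. Guarantees for random inputs [8]–[10] fix the plant first, so the inputs that fail may depend on the plant.

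Closest in spirit is the work of Sontag, who showed that sufficiently long generic inputs determine the final state of a polynomial system [11]. He also counted the samples needed to identify linear systems [12] and the experiments needed for analytic ones [13]. Input classes for identifying continuous-time bilinear systems are studied in [14]. We borrow the idea of counting parameters from [11], [13], [15]. The resulting product of a waiting time and a description length also appears in the theory of universal traversal sequences [16]. To our knowledge, the length of a single experiment that serves all bilinear systems has not been determined.

*Statement of Contributions.* We consider noise-free data and identify irreducibility as the bilinear counterpart of controllability. We prove that almost every sufficiently long input excites all irreducible systems, give an online algorithm, and establish lower bounds of matching order for both. The table compares the worst-case lengths with the linear ones.

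| | Controllable linear | Irreducible bilinear (this paper) |
|---|---|---|
| Offline | $(m+1)(T+n)-1$ [2], [3] | $\Theta(mnT+mn^3)$ |
| Deterministic online | $(m+1)T+n-1$ [4] | $\Theta(mnT+mn^2)$ |

Both upper bounds exceed the trivial minimum by an amount independent of $T$. The reason is that the rank of the data matrix can stop growing only a bounded number of times. We further show that logarithmically many bits per sample suffice offline, and that a slightly longer input represents all future trajectories of any bilinear system, irreducible or not. We then treat input/output identification and accessible analytic systems.

## II. Problem Formulation

Consider¹ the system
$$x(t+1)=Ax(t)+Bu(t)+N(x(t)\otimes u(t)),\tag{1}$$
with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and unknown matrices. Set $q=m(n+1)$, $v=[u;x\otimes u]\in\mathbb R^q$, and $E=[B\ N]$, so that $x^+=Ax+Ev$. For a horizon $T\ge1$, let
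$$g(s)=[x(s);v(s);\dots;v(s+T-1)],\qquad \mathcal G_T(t)=[g(0)\ \cdots\ g(t-T)].$$
The matrix $\mathcal G_T(T-1)$ has no columns. Following [1], the data generated by $u(0),\dots,u(L-1)$ is *$T$-persistently exciting* if $\mathcal G_T(L)$ has full row rank $n+qT$. This requires
$$L\ge L_\star:=(q+1)T+n-1.$$

¹ We write $[a;b]$ for column concatenation, $x^+$ for the successor state, $u_i$ for the $i$th entry of $u$, $e_i$ for a coordinate vector, $\mathbf 1$ for the all-ones vector, and $\dagger$ for the pseudo-inverse. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

**Definition II.1** *(Free states and irreducible systems):* A nonempty affine subspace is *invariant* if it contains the successors of its points under all inputs. Let $\mathcal R(x)$ be the smallest one containing $x$. The state $x$ is *free* if $\mathcal R(x)=\mathbb R^n$. The system is *irreducible* if every state is free.

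Along any trajectory, $\mathcal R(x(t+1))\subseteq\mathcal R(x(t))$. Controllable bilinear systems are irreducible, and for $N=0$ irreducibility is controllability of $(A,B)$.

Irreducibility is necessary if exciting data is to be obtained from every initial state. Indeed, if $x(0)$ is not free, a nontrivial relation $c_0+c^\top x(t)=0$ holds for all $t$. Multiplying it by $u_1(t)$ gives a dependence among the rows of $\mathcal G_T(L)$.

An input is *universal* if it yields $T$-persistently exciting data for every irreducible system (1) and every $x(0)$. An *online design* is a deterministic rule that selects $u(t)$ from $x(0),\dots,x(t)$. Let $L_{\rm off}$ be the least length of a universal input, and let $L_{\rm on}$ be the least length at which some online design gives the same guarantee. We seek to determine these two numbers. Throughout,
$$\mu=(m+1)(n+1),\qquad P=n\mu,\qquad K=(m+1)(n+1)^3.$$
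Here $P$ is the number of entries of $\theta=(A,B,N,x(0))$.

## III. Experiments for $T$-Persistency of Excitation

We first study how the rank grows along an arbitrary experiment, and then use this to design offline and online experiments.

### A. Growth of the rank

Fix $\epsilon>0$ and let $\mathcal U=\{0,\epsilon e_1,\dots,\epsilon e_m\}$. The first fact is a standard one from automata theory, cf. [17].

**Lemma III.1** *(Short words span):* The space $\mathcal R(x)$ is the affine hull of at most $n+1$ states, each reached from $x$ by an input word over $\mathcal U$ of length at most $n$.

*Proof.* Start with the list $\{x\}$. Whenever a letter of $\mathcal U$ takes a listed state outside the affine hull of the list, append the successor. This happens at most $n$ times. The final hull is invariant because (1) is affine in $x$ and in $u$ separately. ∎

For $T-1\le t\le L-1$, the input $u(t)$ completes the column $g(t-T+1)$. Call $t$ *idle* if this column does not raise the rank. Then
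$$L-T+1=\operatorname{rank}\mathcal G_T(L)+\#\{\text{idle times}\}.\tag{2}$$
A *stall* is a maximal run of consecutive idle times. The next bound does not depend on $T$.

**Lemma III.2** *(Few stalls):* Every experiment has at most $q+1$ stalls.

*Proof.* Call a term of a sequence of vectors *new* if it is outside the span of its predecessors. For $0\le s<L-T$, let $\hat g(s)=[g(s);v(s+T)]$. Both $g(s)$ and $g(s+1)$ are images of $\hat g(s)$ under fixed linear maps. Hence $\hat g(s)$ is new whenever $g(s)$ or $g(s+1)$ is new.

Let $J$ be the number of $s<L-T$ such that $g(s)$ is not new and $g(s+1)$ is new. Counting new terms over $s<L-T$ gives
$$\operatorname{rank}[\hat g(s)]\ge\operatorname{rank}[g(s)]+J.$$
The first matrix has only $q$ more rows than the second, so $J\le q$. Every stall except possibly the last contributes one to $J$. ∎

To bound the duration of a stall, define the *delay* $d(t)$ as the least $d\ge0$ such that some choice of $u(t),\dots,u(t+d)$ gives
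$$\operatorname{rank}\mathcal G_T(t+d+1)>\operatorname{rank}\mathcal G_T(t).$$
Set $d(t)=\infty$ if there is none. An idle time $t$ is a *miss* if $d(t)<\infty$ and $d(t+1)\ge d(t)$. Thus, at a miss, the applied input fails to bring the next rank increase closer.

Write the elements of the left kernel of $\mathcal G_T(t)$ as $(\xi,\chi_1,\dots,\chi_T)$. Let $j(t)$ be the largest $k$ such that, for some kernel element, the function $\chi_k^\top[u;x\otimes u]$ is not identically zero on $\mathcal R(x(t))\times\mathbb R^m$. Set $j(t)=0$ if there is no such $k$, and let $\lambda(t)=T-j(t)$.

**Lemma III.3** *(Bounds on the delay):*

(i) If $j(t)\ge1$ or $d(t)<\infty$, then $d(t)\le\lambda(t)+n$.

(ii) If $t$ is a miss, then $d(t)\ge\lambda(t)$.

(iii) If $t$ is idle, $x(t)$ is free, and $\mathcal G_T(t)$ lacks full row rank, then some kernel element has $\chi_T\ne0$. In particular, $d(t)\le n$.

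*Proof.* (i) Suppose $j=j(t)\ge1$, and take a kernel element that attains it. Write $\chi_j^\top v=u^\top c(x)$ with $c$ affine. By Lemma III.1, we can reach $c(x(t+k))\ne0$ for some $k\le n$. Evaluate the kernel element on the column whose $j$th $v$-block is $v(t+k)$. The later blocks contribute zero, since the state stays in $\mathcal R(x(t))$. The earlier blocks do not depend on $u(t+k)$. A suitable $u(t+k)$ therefore makes the value nonzero, and this column is completed at time $t+k+\lambda(t)$.

If $j(t)=0$, a kernel element takes the value $\xi^\top x(s)$ on each $g(s)$ with $s\ge t$. So a finite delay is either less than $T$, or some $\xi^\top x$ is not identically zero on $\mathcal R(x(t))$. In the latter case, Lemma III.1 gives $d(t)\le n+T-1$.

(ii) Suppose $d(t)<\lambda(t)$. In the columns completed by time $t+d(t)$, only $v$-blocks of index greater than $j(t)$ depend on $u(t),u(t+1),\dots$. These blocks contribute zero against every kernel element. The rank thus increases at time $t+d(t)$ whatever inputs are applied, and $t$ is not a miss.

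(iii) We use the shift argument of [4] and [1, Prop. III.6]. Suppose $\chi_T=0$ throughout the kernel. The vector $(A^\top\xi,E^\top\xi,\chi_1,\dots,\chi_{T-1})$ takes on $g(s)$ the value that $(\xi,\chi_1,\dots,\chi_T)$ takes on $g(s+1)$. Since $t$ is idle, the former vector is again in the kernel. Repeating the shift shows that all $\chi_k$ vanish, and that the vectors $\xi$ form a nonzero $A^\top$-invariant subspace annihilated by $E^\top$.

The orthogonal complement of this subspace is proper and invariant. It contains $x(0)$, because the kernel annihilates $g(0)$, and hence it contains $x(t)$. This contradicts that $x(t)$ is free. Therefore $j(t)=T$, and (i) applies. ∎

**Proposition III.4** *(Few misses give rich data):* Suppose an experiment of length $L$ has at most $D$ misses.

(i) If $x(L)$ is free and $L\ge L_\star+(n+1)D+n\mu$, the data is $T$-persistently exciting.

(ii) If $L\ge L_\star+(n+1)D+(T+n)\mu$, then $d(L)=\infty$.

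*Proof.* If either conclusion fails, $\mathcal G_T(L)$ lacks full row rank, so by (2) there are more than $L-L_\star$ idle times. At an idle time that is not a miss, a finite delay decreases.

(i) All earlier states are free, so $d(t)\le n$ at every idle time. A stall with $e$ misses thus has length at most $(n+1)e+n$. By Lemma III.2, there are at most $(n+1)D+n(q+1)$ idle times. Since $q+1\le\mu$, this is a contradiction.

(ii) If $d(L)<\infty$, all earlier delays are finite. Cut the stalls at the times when $\mathcal R(x(t))$ shrinks, which happens at most $n$ times. This gives at most $q+1+n=\mu$ pieces, and $\lambda(t)$ is constant on each.

By Lemma III.3(i)–(ii), within a piece each miss is immediately preceded by at most $n$ consecutive non-misses. The final run of non-misses has length at most $T+n$. There are thus at most $(n+1)D+(T+n)\mu$ idle times, a contradiction. ∎

### B. Offline experiment design

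Each miss imposes a nontrivial equation on a fresh input. We show next that a plant with $P$ parameters cannot arrange many of them, even if it is chosen after the input.

We use three facts about complex affine varieties, whose degree is taken to be the sum of the degrees of their components.

- The zero set of $D$ polynomials of degree at most $\Delta$ has degree at most $\Delta^D$ [18].
- The closure of a linear projection of a variety has no larger degree or dimension than the variety [18].
- A variety of degree $\delta$ and dimension at most $k$ contains at most $\delta\Lambda^k$ points whose coordinates all lie in a given set of size $\Lambda$ [15].

**Proposition III.5** *(Misses are rare, uniformly in the plant):* Let $L\ge L_\star$.

(i) There is a nonzero polynomial $\Phi$ with rational coefficients in the $mL$ input entries such that, if $\Phi(u)\ne0$, every $\theta$ gives at most $P$ misses.

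(ii) Draw the input entries independently and uniformly from a set of $\Lambda\ge128L^{10}$ reals. With probability at least $1-2^{-P}$, every $\theta$ gives fewer than $2P$ misses.

*Proof.* For $T-1\le t<L$ and $0\le r,d<L$, define
$$F_{t,r,d}(\theta,u(0),\dots,u(t))=\int\sum M^2 .\tag{3}$$
The sum runs over the minors $M$ of order $r+1$ of $\mathcal G_T(t+d+1)$. The integral is over $u(t+1),\dots,u(t+d)\in[0,1]^m$, and is omitted if $d=0$. This is a polynomial with rational coefficients. Since $x(s)$ has degree at most $2s+1$, its degree is at most $8L^2$. At a real point, it vanishes exactly when no choice of those later inputs makes the rank exceed $r$.

Let $t$ be a miss, with $r=\operatorname{rank}\mathcal G_T(t)$ and $d=d(t)\le T+n<L$. Then $F_{t,r,d}$ vanishes at the applied $u(t)$. By the definition of $d(t)$, it does not vanish identically in $u(t)$.

Now fix $D$ triples $(t,r,d)$ with distinct times. There are at most $L^{3D}$ choices. Let $Y\subseteq\mathbb C^{P+mL}$ consist of the $(\theta,u)$ at which each of the $D$ polynomials vanishes without vanishing identically in its last input. Choosing $\theta,u(0),u(1),\dots$ in this order, each of $D$ inputs is confined to a hypersurface. Hence $\dim Y\le P+mL-D$.

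The set $Y$ is Zariski open in the common zero set of the $D$ polynomials, so its closure is a union of components of that set. Its projection to the inputs therefore lies in a variety of dimension at most $mL+P-D$ and degree at most $(8L^2)^D$.

For (i), take $D=P+1$. The finitely many projections are defined over $\mathbb Q$ and have dimension less than $mL$, so they lie in one rational hypersurface. For (ii), take $D=2P$. The failure probability is at most
$$(8L^5)^{2P}\Lambda^{-P}\le2^{-P}.\qquad ∎$$

**Theorem III.6** *(Fundamental lemma for bilinear systems):* Every input with $\Phi(u)\neq0$, and hence almost every input, has the following properties for all systems (1) and all initial states simultaneously.

(i) If $L\ge L_\star+K$ and $x(L)$ is free, the data is $T$-persistently exciting. In particular, the input is universal.

(ii) If $L\ge L_\star+K+\mu T$, then $\operatorname{Im}\mathcal G_T(L)$ contains the vector $[\bar x(0);\bar v(0);\dots;\bar v(T-1)]$ of every trajectory that starts in $\mathcal R(x(L))$.

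With $2K$ in place of $K$, the random input of Proposition III.5(ii) has the same properties with probability at least $1-2^{-P}$.

*Proof.* Combine Propositions III.4 and III.5, noting that $(n+1)P+n\mu\le K$. In (ii), $d(L)=\infty$ means that the image contains the vectors of all trajectories that start at states reachable from $x(L)$. For fixed inputs, this vector is affine in the starting state, so Lemma III.1 finishes the proof. ∎

**Remark III.7** *(An explicit input, and invertible dynamics):* Take as input entries the numbers $\epsilon\cos\sqrt{p}$, with $\epsilon$ rational and $p$ running over the primes. They are algebraically independent by the Lindemann–Weierstrass theorem. This one bounded sequence therefore satisfies $\Phi(u)\ne0$ for all $n$, $T$, and $L$.

Suppose that $x\mapsto x^+$ is invertible for each applied input. It then maps $\mathcal R(x(t+1))$ onto itself, so $x(t)\in\mathcal R(x(t+1))$. Hence $x(L)$ is free whenever $x(0)$ is. For such plants, the input in (i) succeeds whenever any experiment from $x(0)$ does. ▷

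### C. Online experiment design

With feedback, a stall can be ended by planning on a model fitted to the data. The plan either works or reveals new information about the plant.

**Algorithm 1** *(Online experiment design).* Apply $u=0$ for $T$ steps. Then, while $\mathcal G_T(t)$ lacks full row rank, do the following.

1. If time $t-1$ was not idle, apply $u(t)=0$.
2. Otherwise, fit the model $[\hat A\ \hat E]=[x(1)\cdots x(t)]\,\mathcal G_1(t)^\dagger$ and compute its words from $x(t)$ as in Lemma III.1. The *candidates* are these words followed by one letter of $\mathcal U$.
   - If the model predicts that some candidate raises the rank of $\mathcal G_1$ or of $\mathcal G_T$, apply that candidate until the first such increase.
   - If not, stop.

**Theorem III.8** *(Online design with bounded duration):* For every system (1) and every $x(0)$, Algorithm 1 stops at a time
$$L\le L_\star+(2m+1)(n+1)^2 .$$
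If $x(L)$ is free, the data is $T$-persistently exciting.

*Proof.* The model and the plant agree on $\operatorname{Im}\mathcal G_1(t)$. They therefore generate the same vectors $[x;v]$ up to and including the first one outside this image. Thus the first predicted rank increase does occur.

Suppose the algorithm stops in Step 2 at a free state. Then $[x;v]\in\operatorname{Im}\mathcal G_1(t)$ for every listed state and every letter. The affine hull of the list is consequently invariant for the plant, so it equals $\mathbb R^n$. Lemma III.3(iii), applied at time $t-1$, gives an element of the left kernel of $\mathcal G_T(t)$ with $\chi_T^\top v=u^\top c(x)\not\equiv0$. Some listed state has $c(x)\ne0$, and from there some letter raises the rank of $\mathcal G_T$. This is a contradiction.

It remains to count idle times. Each stall has one idle time outside Step 2. At most $n+q$ candidates end by raising the rank of $\mathcal G_1$, and each lasts at most $n+1$ steps. Every other candidate ends a stall after at most $n$ idle times. By Lemma III.2, the total is at most
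$$(q+1)(n+1)+(n+q)(n+1)=(2m+1)(n+1)^2,$$
and (2) gives the claim. ∎

## IV. Lower Bounds on the Experiment Length

We now show that both designs have optimal order. The idea is to build a plant containing a filter with about $mn^2$ parameters, which an internal clock activates only once in about $n$ steps.

Let $W_0(u),\dots,W_{\kappa-1}(u)$ be matrices affine in $u$, where $W_i$ has size $r_{i+1}\times r_i$ and $r_0=r_\kappa=1$. Define
$$\pi(a_0,\dots,a_{\kappa-1})=W_{\kappa-1}(a_{\kappa-1})\cdots W_0(a_0).$$
Let $\ell$ be a nonzero linear functional on $\mathbb R^m$, and let $\Pi$ be the cyclic shift on $\mathbb R^p$. The *core* has a clock $z\in\mathbb R^p$ and filter states $w_i\in\mathbb R^{r_i}$, $1\le i\le\kappa$, with
$$z^+=\Pi z+\ell(u)(1-\mathbf 1^\top z)e_1,\qquad w_{i+1}^+=W_i(u)w_i,\qquad w_0:=z_1 .$$
Its dimension is $n_0=p+r_1+\dots+r_\kappa$, and it satisfies
$$w_\kappa(t+\kappa)=z_1(t)\,\pi(u(t),\dots,u(t+\kappa-1)).\tag{4}$$
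For $n\ge2n_0$, append a state $y\in\mathbb R^{n-n_0}$ with
$$y^+=\Gamma y+u_1(w_\kappa+\mathbf 1^\top y)\mathbf 1,$$
and add $u_1[I_{n_0}\ 0]y$ to the update of the core. Here $\Gamma$ is diagonal, with distinct entries in $(0,1)$. The resulting plant has the form (1).

**Lemma IV.1** *(A plant that hides from a given input):*

(i) If $\pi\not\equiv0$, the plant is irreducible.

(ii) Let $x(0)=0$, let $u(t_0)$ be the first nonzero input, and suppose $\ell(u(t_0))=1$. Suppose also that $\pi(u(t),\dots,u(t+\kappa-1))=0$ for all $t=t_0+1+ip$ with $i\ge0$ and $t+\kappa\le L$. Then $w_\kappa$ and $y$ vanish up to time $L$, so the data is not $T$-persistently exciting.

*Proof.* (i) Let $S$ be an invariant affine subspace with direction space $\vec S$. Suppose $y=0$ throughout $S$, and start at a point of $S$. An input with $\ell(u)=1$ gives $\mathbf 1^\top z=1$, and further zero inputs then give $z_1\ne0$. By (4), we can next make $w_\kappa\ne0$, and then $y\ne0$. This is a contradiction, so some $x\in S$ has $y\ne0$.

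The vector $Ax-x\in\vec S$ has the nonzero $y$-part $(\Gamma-I)y$. The matrix $A$ is block diagonal, and the eigenvalues of its core block are zero or roots of unity. Hence the projection onto each coordinate of $y$ is a polynomial in $A$. As $\vec S$ is $A$-invariant, it contains some vector $(0,e_j)$.

The space $\vec S$ is also invariant under the matrix that multiplies $u_1x$. This matrix maps $(0,e_j)$ to $([I\ 0]e_j,\mathbf 1)$. Projecting gives every $(0,e_i)$, and applying the matrix again gives all core directions. Thus $S=\mathbb R^n$.

(ii) As long as $y=0$, the core is unperturbed. Its clock has $z_1(t)=1$ at the times $t_0+1+ip$, and $z_1(t)=0$ otherwise. The claim follows from (4) by induction on time. ∎

**Theorem IV.2** *(Lower bounds):* Let $n\ge16$. The following bounds hold even if the initial state is known to be zero.

(i) $L_{\rm off}>mn^3/4096$.

(ii) $L_{\rm on}>mn^2/128$.

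(iii) A universal input whose first channel takes only $\Lambda$ values has length at least $e^{(n-3)/(2\Lambda)}$.

*Proof.* The zero input is not exciting, so we may assume that $t_0$ exists. Choose $\ell$ with $\ell(u(t_0))=1$. For an online design, $t_0$ and $u(t_0)$ do not depend on the plant, since the state is zero until then.

For (i) and (ii), take $p=\lceil n/4\rceil$ and an integer $k$ with $n/32<2^k\le n/16$. Let $k'\in\{0,k\}$ and $\kappa=k+1+k'$, and set
$$\begin{aligned}
W_i(u)&=I_{2^i}\otimes[1;u_1], &&0\le i<k,\\
W_k(u)&=V_0+u_1V_1+\dots+u_mV_m, &&V_i\in\mathbb R^{2^{k'}\times2^k},\\
W_{k+i}(u)&=I_{2^{k'-i}}\otimes[1\ \ u_1], &&1\le i\le k'.
\end{aligned}$$
Then $n_0\le p+2^{k+2}-3\le n/2$. Each of the $(m+1)2^{k+k'}$ entries of $V=(V_0,\dots,V_m)$ multiplies a different monomial of $\pi$. If $L\le pm2^{k+k'}$, Lemma IV.1(ii) imposes at most $m2^{k+k'}$ homogeneous linear equations on $V$. There is a nonzero solution, and it gives an irreducible plant that the input fails to excite. Taking $k'=k$ proves (i).

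For (ii), take $k'=0$, so that $V$ enters only the update of $w_\kappa$. Run the design on the plant with $V=0$, and choose $V\ne0$ as above for the resulting inputs. The two plants produce the same states under these inputs. The design therefore applies the same inputs to the second plant, and fails.

Part (iii) uses a combination lock, as in [19]. Take $p=1$, $\kappa=\lfloor n/2\rfloor-1$, and the scalars $W_i(u)=u_1-b_i$. Draw the $b_i$ independently and uniformly from the $\Lambda$ values. On any given window of inputs, $\pi\ne0$ with probability $(1-1/\Lambda)^\kappa\le e^{-\kappa/\Lambda}$. If $L<e^{\kappa/\Lambda}$, some choice makes $\pi$ vanish on all windows. ∎

Together with $L\ge L_\star$, Theorems III.6, III.8, and IV.2 give
$$\boxed{L_{\rm off}=\Theta(mnT+mn^3),\qquad L_{\rm on}=\Theta(mnT+mn^2).}$$
Algorithm 1 uses two values per channel. By (iii), no binary offline signal of subexponential length can replace it. When $m$ and $T$ are polynomial in $n$, order $\log n$ bits per entry are necessary and sufficient for a universal input of polynomial length.

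**Remark IV.3** *(Controllable plants):* If $m\ge2n$, bounds (i) and (ii) hold for controllable plants, with halved constants. Drop $y$ and enlarge $p$ until $n_0=n$. Let the core and the definition of $t_0$ use only the first $m-n$ channels. Add to the update the last $n$ channels multiplied by $w_\kappa$. From any state, one can make $w_\kappa\ne0$ and then reach any target in one step.

For few inputs, we do not know whether restricting to controllable or invertible plants lowers the order. ▷

## V. Data-Driven Control Design and Extensions

We first apply Theorem III.6 to the optimal control problem of [1], now without any hypothesis on the plant.

**Corollary V.1** *(Optimal control from an offline experiment):* Take an input as in Theorem III.6(ii), any system (1), and any $x_0\in\mathcal R(x(L))$. The length-$T$ trajectories from $x_0$ are exactly those linear combinations $(\bar x,\bar v)$ of the recorded windows $(x(s),\dots,x(s+T),v(s),\dots,v(s+T-1))$ that satisfy $\bar x(0)=x_0$ and $\bar v=[\bar u;\bar x\otimes\bar u]$. Hence the point-to-point optimal control problem from $x_0$ is equivalent to the data-based problem (P2) of [1].

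*Proof.* Each window is a fixed linear function of $g(s)$, so Theorem III.6(ii) represents every trajectory. Conversely, every combination obeys $\bar x^+=A\bar x+E\bar v$, which is (1) under the stated constraint. ∎

Suppose next that only an output $Cx$ is measured. Call an input *identifying* if any two systems of order $n$, with any initial states, whose outputs agree on $[0,L]$ also agree under every continuation of the input. For linear systems, the corresponding length is of order $mn$ [12].

**Corollary V.2** *(Input/output identification):* For $n\ge16$, the shortest identifying input for bilinear systems has length $\Theta(mn^3)$.

*Proof.* Apply Theorem III.6(ii) with $T=1$ to the parallel connection of the two systems, which has order $2n$. The difference of the outputs is a linear functional that annihilates $\mathcal G_1(L)$, so it vanishes on all continuations.

For the lower bound, take the plant of Theorem IV.2(i) with output $w_\kappa$, and compare it with a plant whose output matrix is zero. The outputs agree up to time $L$. By irreducibility, some continuation separates them. ∎

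Finally, we consider the family
$$x^+=f(x,u,\vartheta),\qquad v=\phi(x,u,\vartheta)\in\mathbb R^q,$$
where $f$ and the features $\phi$ are real analytic on the whole space. For this family, $q$ denotes the number of features and $P$ the number of entries of $\theta=(\vartheta,x(0))$.

Let $\mathcal H_T(t)$ have the columns $[v(s);\dots;v(s+T-1)]$, $0\le s\le t-T$. Let $\rho(\vartheta)$ be the dimension of the span of such vectors over all trajectories. The data represents all trajectories when $\operatorname{rank}\mathcal H_T(L)=\rho(\vartheta)$, which requires $L\ge\rho(\vartheta)+T-1$. Call $\vartheta$ *$\nu$-accessible* if, from every state, the set reached in exactly $\nu$ steps has nonempty interior.

**Theorem V.3** *(Accessible analytic systems):* Almost every input of length $L$ has the following property. For every $\nu$, every $\nu$-accessible $\vartheta$, and every $x(0)$, one has $\operatorname{rank}\mathcal H_T(L)=\rho(\vartheta)$ provided that
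$$L\ge\rho(\vartheta)+T-1+(P+q+1)\big((q+2)\nu+2\big).$$

*Proof.* Define idle times, delays, and misses using $\mathcal H_T$. Identity (2) and Lemma III.2 hold unchanged. The functions (3), now taken for all $d\ge0$, are analytic.

At a miss, some derivative of $F_{t,r,d}$ with respect to $u(t)$, possibly of order zero, vanishes and has nonzero gradient in $u(t)$. Such functions for distinct times have linearly independent gradients, since none depends on later inputs. The pairs $(\theta,u)$ with $P+1$ misses thus lie in countably many manifolds of dimension $mL-1$. Their projections to the inputs are null sets, so almost every input gives at most $P$ misses for every $\theta$.

By the count in Proposition III.4(i), it now suffices to prove that $d(t)\le(q+2)\nu+1$ at each idle time with $\operatorname{rank}\mathcal H_T(t)<\rho(\vartheta)$.

For a left kernel element $a=(a_1,\dots,a_T)$, put $a_k=0$ for $k\le0$ and define
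$$h_i^a=\sum_{k=1}^i a_{T-i+k}^\top\bar v_k .$$
Here $\bar x_k$ and $\bar v_k$, $k\ge1$, are the states and features of a trajectory, viewed as functions of $\bar x_1$ and the inputs. Let $\sigma(a)$ be the least $i$ for which $h_i^a$ depends on the inputs.

Since the rank is below $\rho(\vartheta)$, some $a$ has $h_T^a\not\equiv0$. If this function does not depend on the inputs, it is a nonconstant function of the state, because it vanishes at $x(0)$. By accessibility, $h^a_{T+\nu}$ then depends on the inputs. Thus we may choose $a$ with minimal $\sigma=\sigma(a)\le T+\nu$, and we write $h_i=h_i^a$.

Since $h_{\sigma-1}$ does not depend on the inputs, $h_\sigma$ depends only on $\bar x_1$ and the first input. By analyticity and accessibility, we can reach a state $x(t+\nu)$ at which $h_\sigma$ is nonconstant in that input. A suitable $u(t+\nu)$ then makes $a$ nonzero on the column completed at time $t+\nu+\sigma-1$. Hence $d(t)\le\nu+\sigma-1$.

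It remains to show that $\sigma\le(q+1)\nu+2$. Suppose otherwise. For $i\le q\nu+2$, both $h_i$ and $h_{i+\nu}$ are then functions of the state alone, and
$$h_i(\bar x_{\nu+1})=h_{i+\nu}(\bar x_1)-\sum_{k=1}^{\nu}a_{T-i-\nu+k}^\top\bar v_k .$$
Fix $\bar x_1$. As functions of the inputs, the right-hand sides lie in a space of dimension at most $q\nu+1$. Some nontrivial combination of $h_1,\dots,h_{q\nu+2}$ therefore vanishes on an open set, and hence everywhere. So $h_i=\sum_{j<i}c_jh_j$ for some $i\le q\nu+2\le\sigma-\nu-1<T$.

This is an identity $\sum_{k\le i}b_k^\top\bar v_k\equiv0$ with $b_i=a_T$. Subtracting $b$ from the last $i$ blocks of $a$ gives a kernel element $a'$ with $a'_T=0$ and $h^{a'}_\sigma=h_\sigma$. Since $t$ is idle, the shift $a''=(0,a'_1,\dots,a'_{T-1})$ is also in the kernel. It satisfies $h^{a''}_{\sigma-1}=h_\sigma$, which contradicts the minimality of $\sigma$. ∎

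## VI. Examples

The first two examples are from [1]. Both have $B=0$, so the experiment design theorem there does not cover them, and their rank conditions were verified numerically.

**Example VI.1** *(Population model):* Let $x^+=x+0.1xu$, $x(0)=1$, and $T=20$. Every nonzero state is free, and inputs with $|u|<10$ keep the state nonzero. Here $L_\star=60$. Theorem III.6 guarantees exciting data after 76 steps for almost every such input. Algorithm 1 with $\epsilon<10$ needs at most 72. ▷

**Example VI.2** *(Three-state rotation model):* In [1, Example V.3], $n=3$, $m=2$, $T=50$, and $L_\star=452$. The transition matrix is the identity plus a skew-symmetric matrix, so it is invertible for every input. From $x(0)=e_3$, one step reaches the whole plane $x_3=1$. This plane is not invariant, so $e_3$ is free. By Remark III.7, the guaranteed lengths are 644 offline and 532 online. ▷

**Example VI.3** *(A controllable linear part is not enough):* Let $T\ge2$, and take any input with $u(0)=c\ne0$. The plant $x^+=x+u-xu/c$ has the controllable linear part $(A,B)=(1,1)$. From $x(0)=0$, it moves to $x=c$ and stays there. The rows of $\mathcal G_T(L)$ containing $u(s+1)$ and $x(s+1)u(s+1)$ are then proportional. Controllability of $(A,B)$ therefore cannot replace freeness in Theorem III.6. ▷

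## VII. Conclusions

We have shown that one input, chosen without knowledge of the plant, yields $T$-persistently exciting data for all irreducible bilinear systems from all initial states. The worst-case length is of order $mnT+mn^3$ offline and $mnT+mn^2$ for deterministic online designs. The same analysis of rank growth gives offline inputs for accessible analytic systems that are optimal up to a constant independent of the horizon. Open questions include the optimal order for controllable or invertible plants with few inputs, deterministic constructions of universal inputs with few bits, and bounds on the conditioning of the data under noise.
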